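\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{tcolorbox}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtcolorbox{keybox}{colback=blue!8,boxrule=0pt,sharp corners}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Two Neurons Suffice to Prove the Space Quantization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weight decay limits the number of different neurons in a permutation-symmetric layer. Ziyin, Xu, Poggio and Chuang made this quantitative: under a gradient condition with exponents $q$ and $\alpha$, a global minimum with weight decay $\gamma$ has $O(\gamma^{-(q+1)/(2\alpha)})$ active neurons, provided the neuron dimension is large. Their proof merges neurons, packs spheres and then lets the dimension grow. We replace these steps by one derivative, taken at the two shortest neurons. The resulting proof is a few lines long, has no case distinction and works in every dimension. It also lowers the exponent to $(q+1)/(2\alpha+q-1)$ and extends to stationary points. We add short, complete proofs of the other two results in their paper, on dimension reduction and on universal representations.
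\end{abstract}

\section{Introduction}

Many changes to the weights of a neural network leave its output untouched, and these parameter symmetries restrict the solutions that training can find. Ziyin, Xu, Poggio and Chuang \cite{source} propose them as a common explanation of several phenomena in deep learning. Three mathematical results support their proposal:
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=14pt]
\item \textbf{Space Quantization}: the number of active neurons is at most a power of the inverse weight decay, whatever the width \cite[Theorem 4]{source};
\item \textbf{Dimension Reduction}: a model initialized at a symmetric state trains like a smaller model \cite[Theorems 1 and 3]{source};
\item \textbf{Universal Representation}: deep linear networks that minimize the entropic loss have aligned hidden layers \cite[Theorem 2]{source}.
\end{itemize}
Ref.~\cite{source} is a position paper and does not name a main theorem. We give that role to space quantization, because it has the longest proof there and the other two results are credited to Refs.~\cite{remove} and \cite{thermo}. The only earlier proof of it that we know is the original one, which counts neurons by packing spheres. Our proof rests on the following observation.

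\begin{keybox}
\textbf{Observation:} The count can be read off one pair of neurons. The two shortest neurons are close to each other because the total norm is bounded, and they cannot be too close because the gradient of the loss must cancel the weight decay.
\end{keybox}

Section~\ref{sec:def} fixes notation. Section~\ref{sec:quant} presents the main result and compares the two proofs. Sections~\ref{sec:dim} and \ref{sec:rep} treat the other two results, so that every theorem of Ref.~\cite{source} is covered. The ideas in those two sections are known, and we only shorten or repair the derivations. Section~\ref{sec:outlook} explains how we read the original statement. Formal statements and full proofs are in the appendix. They use only calculus and linear algebra.

\section{Parameter Symmetry and Pairs of Neurons}\label{sec:def}

Norms are Euclidean for vectors and Frobenius for matrices.

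\begin{definition}
For a finite matrix group $G$, a function $F$ is $G$-symmetric if $F(g\theta)=F(\theta)$ for all $g\in G$ and all $\theta$. The average $P_G=|G|^{-1}\sum_{g\in G}g$ projects onto the vectors fixed by $G$, which are called symmetric states.
\end{definition}

\begin{definition}\label{def:pair}
Let $\theta=(\theta_1,\dots,\theta_k)$ be a layer of neurons $\theta_i\in\R^n$, with loss $\ell_0(\theta)$. The number $m$ of active neurons is the number of distinct vectors among the $\theta_i$. For $i\ne j$, put
\[
c=\tfrac12(\theta_i+\theta_j),\qquad u=\tfrac12(\theta_i-\theta_j),\qquad
\phi_{ij}(v)=\ell_0(\theta_1,\dots,c+v,\dots,c-v,\dots,\theta_k),
\]
where $c+v$ and $c-v$ occupy positions $i$ and $j$.
\end{definition}

The original layer is recovered at $v=u$. The zero vector may be included in the count $m$ or left out, and the proof is the same either way.

\paragraph{Example:} If $\ell_0$ is permutation-symmetric, then $\phi_{ij}$ is even, so its gradient vanishes at $v=0$. The hypothesis of Ref.~\cite{source} prescribes the rate at which it vanishes. In our notation, $\phi_{ij}$ is differentiable and
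\begin{equation}\label{eq:hyp}
\|\nabla\phi_{ij}(v)\|\le K\|v\|^q\quad\text{for all $i\neq j$ and all $v$},\qquad K=K_0m^{-\alpha},
\end{equation}
where $q\ge1$ and $K_0,\alpha>0$. A symmetric loss with a Lipschitz gradient satisfies the inequality with $q=1$ and some $K$. The scaling of $K$ with $m$ is an assumption, here as in Ref.~\cite{source}.

\section{The Two Shortest Neurons Limit Model Complexity}\label{sec:quant}

Ref.~\cite{mirror} showed that sufficiently strong weight decay forces minima into symmetric states, which for permutations means identical neurons. Ref.~\cite{topology} bounds the difference between the updates of two neurons by their distance, an estimate close to the case $q=1$ of Eq.~\eqref{eq:hyp}. Ref.~\cite[Proposition 3.4]{tansley} uses stationarity to bound the number of distinct neurons in analytic two-layer networks. That bound requires nondegeneracy and depends on the sample size, input dimension and activation. The space quantization theorem applies to an abstract loss and gives a rate in $\gamma$. We prove it in a stronger form.

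\begin{theorem}\label{thm:quant}
(Informal, strengthening \cite[Theorem 4]{source}) Let $\ell_0$ be bounded below and satisfy Eq.~\eqref{eq:hyp}. For every width $k$ and dimension $n$, a global minimum of $\ell_0(\theta)+\gamma\|\theta\|^2$ has $m\le1$ or
\[
m=O\big(\gamma^{-\frac{q+1}{2\alpha+q-1}}\big).
\]
\end{theorem}

The proof, in Section~\ref{app:quant}, combines two inequalities. Write $E=\ell_0(0)-\inf\ell_0$. For the two shortest active neurons,
\[
\underbrace{\|u\|^2\le \frac{E}{\gamma m}}_{\text{the shortest are at most average}}
\qquad\text{and}\qquad
\underbrace{4\gamma\|u\|\le K\|u\|^q}_{\text{the gradient vanishes}}.
\]
Eliminating $\|u\|$ gives the theorem. The pair coordinates and the bound $\gamma\|\theta\|^2\le E$ behind the first inequality are taken from the original proof. Table~\ref{tab:compare} shows what happens to its remaining steps.

\begin{table}[ht]
\centering\small
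\begin{tabular}{l|ll}
\hline
Step & Ref.~\cite{source} & This paper\\
\hline
separating a pair & merge it and apply a mean value estimate & set one derivative to zero\\
counting neurons & pack $m$ balls in $\R^n$ and compare volumes & choose the two shortest\\
removing $n$ & solve for $m$ and take $n$ large & $n$ never appears\\
$q=1$ & separate argument & same argument\\
\hline
\end{tabular}
\caption{\small The two proofs of the space quantization theorem.}\label{tab:compare}
\end{table}

\paragraph{Why Packing Is Unnecessary} For $q>1$, the original proof shows that the neurons lie in a ball of some radius $r$ and are at least some distance $\delta$ apart. Packing bounds $m$ by a constant multiple of $r/\delta$ raised to the power $n$. After taking $n$-th roots and letting $n$ grow, all that remains is $\delta=O(r)$, which any two points of the ball already show. This bounds $m$ because $\delta$ grows with $m$ through $K$. Choosing the two shortest neurons also replaces $r$ by $r/\sqrt m$, and this is the source of the better exponent. For $q=3$ and $\alpha=1$, the bound improves from $\gamma^{-2}$ to $\gamma^{-1}$. At finite $n$, packing gives the exponent $(q+1)/(2\alpha+2(q-1)/n)$, which is larger than ours for every $n\ge3$.

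\section{Symmetric States Reduce the Dimension}\label{sec:dim}

The second result was proved for reflections in Ref.~\cite{remove} and stated for general finite groups in Ref.~\cite{source}.

\begin{theorem}\label{thm:dim}
(Informal, \cite[Theorems 1 and 3]{source}) Started at a symmetric state, a $G$-symmetric model trains under GD or SGD like a model with $\rank P_G$ parameters. In the lazy regime, its features are masked by $P_G$.
\end{theorem}

The proof in Ref.~\cite{source} starts from the identity $\ell(x,\theta)=\ell(x,\theta_0+P_G(\theta-\theta_0))$. This identity fails for $\ell=\theta^4$, $G=\{\pm1\}$ and $\theta_0=0$. Only its first-order version is needed, and that follows by differentiating the symmetry and averaging over the group. This is the classical argument for symmetric criticality \cite{palais}; see also Ref.~\cite[Theorem 1]{mirror}. Section~\ref{app:dim} derives both parts of the theorem from it.

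\section{Universal Representations Are a Matrix Square Root}\label{sec:rep}

The third result is quoted in Ref.~\cite{source} from Ref.~\cite[Theorem 8]{thermo}, and Ref.~\cite{plato} explains its proof in detail. In those works, training with SGD is modeled by minimizing the mean squared gradient over the global minima of the loss. We use the same model and make no claim about the convergence of SGD iterates.

\begin{theorem}\label{thm:rep}
(Informal, \cite[Theorem 2]{source}) Consider two deep linear networks trained in this sense on invertible linear transformations of the same inputs. Any hidden layer of one equals any hidden layer of the other, up to a scale and an isometry.
\end{theorem}

The proof in Ref.~\cite{plato} varies along the double rotation symmetry, derives a general balance law for gradients, specializes it, and solves the result by a singular value decomposition. Section~\ref{app:rep} keeps that variation but evaluates the objective first. The balance equation then takes one line, and a square root finishes the proof. Ref.~\cite{identity} uses this order of computation and the square root for the identity target with square invertible layers. A similar closed form appears in the study of Hessian traces \cite{gatmiry}, and taking roots of balanced products is standard \cite{arora}. Our version inverts no weight matrix, so it covers rectangular layers and low-rank targets.

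\section{Outlook and Alternative Readings}\label{sec:outlook}

Theorem~\ref{thm:quant} concerns the case of the Space Quantization Conjecture that Ref.~\cite{source} proves. We do not settle the conjecture without Eq.~\eqref{eq:hyp}, or for regularization by gradient noise, and we do not claim that our exponent is optimal. The original statement leaves three conventions implicit. Our choices lose none of its content.

\paragraph{Active neurons could be counted with repetition:} The packing step of Ref.~\cite{source} counts distinct vectors, and the theorem needs this. Take $\ell_0=\|\sum_i\theta_i-e\|^2$ with $\|e\|=1$. Every $\phi_{ij}$ is constant, so Eq.~\eqref{eq:hyp} holds for any $K_0$, and $E=1$. The unique minimum has $\theta_i=e/(k+\gamma)$ for all $i$. All $k$ neurons are nonzero, so a count with repetition has no bound independent of the width.

\paragraph{There could be a single active neuron:} In the same example, $m=1$ for every $\gamma$. No bound that tends to zero as $\gamma\to\infty$ can cover this case, and the original proof also starts from two distinct neurons. On any bounded range of $\gamma$, the case $m\le1$ is absorbed into the constant.

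\paragraph{The gradient condition could be centered elsewhere:} The condition in Ref.~\cite{source} is printed without specifying the base point, and its proof applies it at the midpoint $c$. That is what Eq.~\eqref{eq:hyp} assumes. Imposing it at every base point is a stronger hypothesis, so that reading is covered too.

\appendix
\section{Theory}

\subsection{Formal Statement and Proof of Theorem~\ref{thm:quant}}\label{app:quant}

\begin{theorem}\label{thm:quantformal}
Let $\ell(\theta)=\ell_0(\theta)+\gamma\|\theta\|^2$ on $(\R^n)^k$, where $\gamma>0$ and $E:=\ell_0(0)-\inf\ell_0<\infty$. Let $\theta$ be a global minimum of $\ell$ with $m\ge2$ active neurons, and assume Eq.~\eqref{eq:hyp}. Then
\begin{equation}\label{eq:main}
m^{\alpha+\frac{q-1}{2}}\le \tfrac14K_0E^{\frac{q-1}{2}}\,\gamma^{-\frac{q+1}{2}}.
\end{equation}
In particular, for every $n$ and $k$,
\begin{equation}\label{eq:original}
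m\le C\gamma^{-\frac{q+1}{2\alpha}},\qquad C=\big(\tfrac14K_0E^{\frac{q-1}{2}}\big)^{1/\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\ell(\theta)\le\ell(0)$, we have $\gamma\|\theta\|^2\le E$. Among the $m$ distinct active neurons, let $\theta_i=c+u$ and $\theta_j=c-u$ be two of smallest norm. Then $u\ne0$. The mean of the two smallest squared norms is at most the mean of all $m$, so
\begin{equation}\label{eq:short}
\|u\|^2\le\|c\|^2+\|u\|^2=\frac{\|\theta_i\|^2+\|\theta_j\|^2}{2}\le\frac{\|\theta\|^2}{m}\le\frac{E}{\gamma m}.
\end{equation}
When this pair is moved to $(c+v,c-v)$, the loss becomes $\phi_{ij}(v)+2\gamma\|v\|^2$ plus a constant. Its gradient vanishes at $v=u$, so
\begin{equation}\label{eq:force}
4\gamma\|u\|=\|\nabla\phi_{ij}(u)\|\le K\|u\|^q.
\end{equation}
Dividing by $\|u\|$ and inserting Eq.~\eqref{eq:short}, with $q\geq1$, gives
\[
4\gamma\le K_0m^{-\alpha}\Big(\frac{E}{\gamma m}\Big)^{\frac{q-1}{2}}.
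\]
This is Eq.~\eqref{eq:main}. Dropping the factor $m^{(q-1)/2}\ge1$ from its left side gives Eq.~\eqref{eq:original}.
\end{proof}

Eq.~\eqref{eq:original} is the conclusion of Ref.~\cite[Theorem 4]{source}. The proof gives two further facts. First, Eq.~\eqref{eq:force} holds for every pair. For $q>1$, any two distinct neurons are therefore at least $2(4\gamma/K)^{1/(q-1)}$ apart, which implies the separation $(\gamma/(2K))^{1/(q-1)}$ obtained in the original proof. Second, the argument applies word for word to any stationary point with $\ell(\theta)\le\ell(0)$. It applies to an arbitrary stationary point once $E$ is replaced by $\ell(\theta)-\inf\ell_0$.

\subsection{Formal Statement and Proof of Theorem~\ref{thm:dim}}\label{app:dim}

Let the model $f(x,\theta)$ and the per-sample loss $\ell(x,\theta)$ be differentiable and $G$-symmetric in $\theta$. The loss inherits the symmetry whenever it depends on $\theta$ only through $f$. On a finite training set, GD and SGD both take the form $\theta_{t+1}=\theta_t-\eta\nabla L_t(\theta_t)$, where $L_t$ is an average of per-sample losses. Write $\partial$ for the Jacobian in $\theta$. The kernel model at $\theta_0$ is
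\[
f_{\rm lin}(x,w)=\lim_{\lambda\to0}\frac{f(x,\theta_0+\lambda w)-f(x,\theta_0)}{\lambda}=\partial f(x,\theta_0)\,w.
\]
Stack the Jacobians $\partial f(x,\theta_0)$ of the training points into a matrix $J$, and their labels into a vector $y$.

\begin{theorem}
Suppose that $P=P_G$ satisfies $P^T=P$ and $P\theta_0=\theta_0$.
\begin{enumerate}[noitemsep,topsep=2pt,leftmargin=16pt]
\item There is a model $f'$ with $\rank P$ parameters whose iterates $\theta'_t$, under the same algorithm and batches, satisfy $f'(x,\theta_t')=f(x,\theta_t)$ for all $x$ and $t$.
\item We have $f_{\rm lin}(x,w)=\partial f(x,\theta_0)Pw$. For small enough $\eta>0$, GD on its squared loss $\|Jw-y\|^2$ from $w_0=0$ converges to $A^+J^Ty$, where $A=PJ^TJP$ and $A^+$ is the pseudoinverse.
\end{enumerate}
\end{theorem}

The dimension $\rank P$ is the one in the formal statement of Ref.~\cite{source}. Its informal statement writes $d-\rank P$, which corresponds to the complementary projection used in Ref.~\cite{remove}.

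\begin{proof}
Let $F$ be differentiable and $G$-symmetric. Differentiating $F(g\theta)=F(\theta)$ at a symmetric state gives $\partial F(\theta)g=\partial F(\theta)$. Averaging over $g$ gives
\begin{equation}\label{eq:mask}
\partial F(\theta)P=\partial F(\theta)\qquad\text{for all }\theta\in\im P.
\end{equation}

1. With $F=L_t$, the transpose of Eq.~\eqref{eq:mask} says that $\nabla L_t(\theta)\in\im P$. By induction, every $\theta_t$ lies in $\im P$. Let the columns of $U$ be an orthonormal basis of $\im P$, and put $f'(x,\theta')=f(x,U\theta')$ and $\theta_t'=U^T\theta_t$. Then $\theta_t=U\theta'_t$, and $\theta'_{t+1}=\theta'_t-\eta U^T\nabla L_t(U\theta'_t)$ is the gradient step for $f'$.

2. With $F=f(x,\cdot)$, Eq.~\eqref{eq:mask} gives the formula for $f_{\rm lin}$ and shows that $A=J^TJ$. Since $J^Ty\in\im A$, the vector $w^*=A^+J^Ty\in\im A$ solves $Aw^*=J^Ty$. The update is therefore $w_{t+1}=w_t-2\eta A(w_t-w^*)$, so $w^*-w_t=(I-2\eta A)^tw^*$. If $\eta\lambda_{\max}(A)<1$, the eigenvalues of $I-2\eta A$ on $\im A$ lie in $(-1,1)$, and $w_t\to w^*$.
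\end{proof}

\subsection{Formal Statement and Proof of Theorem~\ref{thm:rep}}\label{app:rep}

We use the setting of Ref.~\cite{plato}. The labels are $y=Vx+\epsilon$, where $\epsilon$ has mean zero and is independent of $x$. The moments $\Sigma_x=\E[xx^T]$ and $\Sigma_\epsilon=\E[\epsilon\epsilon^T]$ are finite, and $\Sigma_\epsilon$ is invertible. Put $T=\Sigma_\epsilon^{1/2}V\Sigma_x^{1/2}$. A network of depth $D$ has activations and loss
\[
h_i(x)=W_i\cdots W_1Mx,\qquad \ell=\|Nh_D(x)-y\|^2,
\]
where $M$ and $N$ are fixed invertible matrices and every width is at least $\rank T$. Ref.~\cite{source} states the case $N=I$. The hidden layers are those with $1\le i<D$. Call the network \emph{trained} if its weights minimize $S=\E\|\nabla\ell\|^2$ among the global minima of $\E\ell$. Using minibatches of independent samples only divides $S$ by the batch size on this set, since the mean gradient vanishes there.

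\begin{theorem}
Let $T\ne0$. Let $h_A$ and $h_B$ be hidden layers of two trained networks, whose depths, widths and matrices $M,N$ may differ. Then
\[
h_A(x)=c_0Rh_B(x)\qquad\text{for all }x\in\im\Sigma_x,
\]
where $c_0>0$ and $R=U_1U_2^T$ with $U_1^TU_1=U_2^TU_2=I$. If the two layers have equal width, $R$ can be chosen orthogonal.
\end{theorem}

When $\Sigma_x$ is invertible, this covers every $x$. The two restrictions are necessary. Neither $\E\ell$ nor $S$ depends on the action of $W_1M$ on $\ker\Sigma_x$. If $V=0$ and $D=3$, the choice $W_2=W_3=0$ gives a trained network for any $W_1$.

\begin{proof}
For one trained network and $0\le i\le D$, put
\[
X_i=W_i\cdots W_1M\Sigma_x^{1/2},\qquad Y_i=\Sigma_\epsilon^{1/2}NW_D\cdots W_{i+1},
\]
with empty products equal to the identity. We have $\E\ell=\E\|Nh_D(x)-Vx\|^2+\Tr\Sigma_\epsilon$. The first term can be made zero because the widths are at least $\rank T=\rank(V\Sigma_x^{1/2})$. At every global minimum, therefore, $Nh_D(x)=Vx$ almost surely and $Y_iX_i=T$. In particular, no $X_i$ or $Y_i$ is zero. There $\nabla_{W_j}\ell=-2(NW_D\cdots W_{j+1})^T\epsilon\,h_{j-1}(x)^T$, so independence gives
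\[
S=4\sum_{j=1}^D\|Y_j\|^2\|X_{j-1}\|^2.
\]

Fix $1\le i<D$ and a square matrix $H$, and replace $(W_i,W_{i+1})$ by $(e^{tH}W_i,W_{i+1}e^{-tH})$. This preserves the loss. Of the matrices $X_j$ and $Y_j$, it changes only $X_i$ and $Y_i$. With $a=\|Y_{i+1}\|^2>0$ and $b=\|X_{i-1}\|^2>0$, minimality of $S$ gives
\[
0=\frac{d}{dt}\Big|_{t=0}\Big(a\|e^{tH}X_i\|^2+b\|Y_ie^{-tH}\|^2\Big)=2\Tr\big[H(aX_iX_i^T-bY_i^TY_i)\big].
\]
As $H$ is arbitrary, $aX_iX_i^T=bY_i^TY_i$. Multiplying by $X_i^T$ on the left and $X_i$ on the right gives $a(X_i^TX_i)^2=b\,T^TT$. Positive semidefinite square roots are unique, so
\[
X_i^TX_i=\sqrt{b/a}\;(T^TT)^{1/2}.
\]

The matrix $T$ depends only on the data. Hence the matrices $X_A$ and $X_B$ of the two given layers satisfy $\|X_Az\|=c_0\|X_Bz\|$ for some $c_0>0$ and all $z$. The map $c_0X_Bz\mapsto X_Az$ is thus a well-defined linear isometry from $\im X_B$ onto $\im X_A$. Let the columns of $U_2$ be an orthonormal basis of $\im X_B$, and let those of $U_1$ be their images. For equal widths, complete both to orthonormal bases of the whole space. Then $X_A=c_0U_1U_2^TX_B$, and the claim follows from $h_i(\Sigma_x^{1/2}z)=X_iz$.
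\end{proof}

\end{document}
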